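# Box-Reduced Zonotopes over Long Contexts: What a Generator Budget Can Buy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zonotope verifiers for recurrent models stay at a fixed size by keeping $B$ generators per step and enclosing the rest in an axis-parallel box. Xie and Alanwar (2026) measured that larger budgets certify gated cells over longer distances, and left open how large the budget must be. We prove bounds on it.

Consider stable linear recursions with point transitions, box injections, time constant $\tau$ and fixed dimension $m\ge2$. For every budget, we determine the logarithm of the least worst-case inflation of the enclosure, up to multiplicative and additive constants. For fixed $B$ it is $\Theta(t^{1/(\lfloor B/m\rfloor+1)})$ after $t\le\tau$ steps, and $\Theta(\tau^{1/\lfloor B/m\rfloor})$ uniformly in time if $B\ge m$. The lower bound covers every choice of the dropped generators, even with knowledge of the future.

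Ranking generators by size is far worse. It can diverge unless $B=\Omega(\tau)$, whereas a fixed schedule has polynomial inflation with $B=O(\log\tau)$. For one time-invariant complex mode, the worst-case budget for bounded inflation is $\Theta(\log\log\tau)$. On a family of two-unit GRUs with standard tanh relaxations, the finite-horizon law also governs the certified radius. All results are in exact arithmetic and concern reduction to fixed axes.

## 1 Introduction

A verifier that reads a long context must compress what it knows about the state. For zonotopes the usual compression is that of Kühn (1998) and Girard (2005): keep $B$ generators and replace the others by their interval hull. The hull is then carried forward by the dynamics and may be boxed again, so the wrapping effect (Moore, 1966) returns at a rate that depends on $B$.

Xie and Alanwar (2026) use this domain on gated cells, where plain boxes fail. They prove that on linear recursions it is never worse than boxes, and they measure a reach that grows with the budget. Their list of unproved statements (Appendix A.7) includes any bound on the budget needed to keep a certified radius over $d$ steps. We ask how much better than boxes a budget of $B$ can be, under the best rule for spending it.

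A box can be kept, which occupies $m$ generators, or boxed again, which inflates it. Managing this trade-off is a scheduling problem. In fixed dimension, the worst-case budgets are as follows.

| transitions | rule | inflation, uniformly in time | budget |
|---|---|---|---|
| stable | ranked by $\ell_1$ weight | finite | $\Theta(\tau)$ |
| stable | best | finite | $m$ |
| stable | best | polynomial in $\tau$ | $\Theta(\log\tau)$ |
| one fixed rotation | best | bounded by a constant | $\Theta(\log\log\tau)$ |

**What is new.**

1. *A lower bound for every rule* (Theorem 3.3). It matches a binomial schedule at every budget. The stretched-exponential growth known from Kühn's cascade is therefore unavoidable, and its exponent improves only when $B$ reaches a multiple of $m$.
2. *A separation between ranking and scheduling* (Theorem 3.5). It covers Girard's score and every $\ell_p$ ranking.
3. *A doubly logarithmic budget for Moore's rotation example* (Theorem 3.6), with a lower bound of the same order.
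4. *Two-sided bounds on the certified radius of a gated cell*, in terms of budget and distance (Theorem 3.7).

## 2 Setting

**Recursions.** The state obeys $h_t=T_th_{t-1}+u_t$ in $\mathbb R^m$, $m\ge2$, from $h_0=0$. Each $T_t$ is a point matrix, and $u_t$ ranges over an axis-parallel box $U_t$. Centres propagate exactly, so we centre all sets at $0$. We write $\Phi(t,s)=T_t\cdots T_{s+1}$, and $\mathrm{Reach}_t$ for the reachable set. Unless stated otherwise, $U_t=[-1,1]^m$.

For $M,\tau\ge2$, the transitions are *$(M,\tau)$-stable* if $\|\Phi(t,s)\|_1\le Me^{-(t-s)/\tau}$ for all $s\le t$. Matrix norms are induced norms.

**Runs.** A list of generators represents the zonotope $\sum_g[-g,g]$. A *run with budget $B$* starts from the empty list. Step $t$ has three parts:

1. Multiply every generator by $T_t$. These are the *mapped* generators.
2. Append the $m$ *fresh* generators of $U_t$.
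3. *Keep* at most $B$ generators and *drop* the others. Replace the dropped ones by the $m$ *remainder* generators $\varrho_ie_i$, where $\varrho=\sum_{g\text{ dropped}}|g|$.

The result is $Z_t$. This is the Girard-type reduction of Xie and Alanwar (Appendix A.2). The choices in part 3 are arbitrary and may depend on future transitions. Fresh and remainder generators are *created* at their step. Discarding a zero generator amounts to dropping it at the next step. Throughout,
$$k=\lfloor B/m\rfloor .$$

A *score* is an absolutely homogeneous function $\sigma\ge0$ that is non-decreasing in each $|g_i|$ and has $\sigma(\mathbf 1)>0$. A run is *ranked* if it always keeps the $B$ generators of largest score, or all of them if there are fewer. Ties are broken arbitrarily. Examples are the $\ell_1$ weight used by Xie and Alanwar, and Girard's $\|g\|_1-\|g\|_\infty$.

**Inflation.** Let $\mathrm{rad}(Z)=\sum_g\|g\|_1$, the sum of the half-widths of the interval hull. Part 3 of a step leaves it unchanged. Stability gives $\mathrm{rad}(\mathrm{Reach}_t)\le2mM\min(t,\tau)$. We define the *inflation*
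$$I_t=\frac{\mathrm{rad}(Z_t)}{\min(t,\tau)}.$$
In Example 3.2 and Theorem 3.6, $\mathrm{rad}(\mathrm{Reach}_t)=\Theta(\min(t,\tau))$. There $I_t$ is the actual overestimation factor, up to constants.

## 3 Theory

Proofs are in Appendix A. The positive constants $c,C$ may change from line to line. They never depend on $B$, $t$, $\tau$ or $d$.

### 3.1 The best rule obeys a binomial law

For an integer $q\ge1$ and a real $t\ge2$, put
$$J(q,t)=\min\Big\{j\ge0:\binom{q+j}{q}\ge t\Big\}.$$
For fixed $q$, $J(q,t)\sim(q!\,t)^{1/q}$. Moreover, $J(q,t)=O(\log t)$ exactly when $q=\Omega(\log t)$.

**Definition 3.1 (Wrapping transitions).** The transitions are *wrapping* with time constant $\tau$ if there are a seminorm $\mu$ with all $\mu(e_i)>0$, and constants $\gamma>1$ and $\beta>0$, such that every column $x=\Phi(t,s)e_l$ with $s<t$ satisfies:

- **(W1)** $\mu(x)\ge e^{-1/\tau}\mu(\Phi(t-1,s)e_l)$;
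- **(W2)** $\sum_i\mu(x_ie_i)\ge\gamma\,\mu(x)$;
- **(W3)** $\mu(x_ie_i)\ge\beta\,\mu(x_{i'}e_{i'})$ for all $i,i'$.

We call $\mu(g)$ the *mass* of $g$. The conditions say that mass decays slowly, that boxing multiplies it, and that boxing spreads it over all axes.

**Example 3.2.** Put $w=(m,-1,\dots,-1)^\top$ and $P=\mathbf 1w^\top$, so that $P^2=P$. The following constant transitions are stable and wrapping with time constant $\tau$. Their other constants depend only on $m$.

(i) $e^{-1/\tau}T/\rho(T)$, for every $T$ in a fixed neighbourhood of $P$, where $\rho$ is the spectral radius.

(ii) $e^{-1/\tau}(I-\frac1m\mathbf 1\mathbf 1^\top)$ for $m\ge3$. This is a gated delta-rule transition (Yang et al., 2025) and a Euclidean contraction.

**Theorem 3.3 (Budget law).**

(a) *Upper bound.* Let the transitions be $(M,\tau)$-stable. For $2\le t\le\tau$, a schedule that depends only on $k$ and $t$ achieves
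$$\ln I_t\le C\,J(k+1,t).$$
If $k\ge1$, a periodic schedule that depends only on $k$, $M$ and $\tau$ achieves
$$\sup_t\ln I_t\le C\,J(k,\tau).$$
Here $C$ depends only on $m$ and $M$.

(b) *Lower bound.* Let the transitions be wrapping with time constant $\tau$. Every run with budget $B$ satisfies
$$\ln I_t\ge c\,J(k+1,t)-C\qquad(2\le t\le\tau).$$
If $k\ge1$, it also satisfies
$$\sup_t\ln I_t\ge c\,J(k,\tau)-C.$$
If $k=0$ and $\tau\ge C$, then $\sup_tI_t=\infty$. The constants depend only on $m$, $\gamma$, $\beta$ and the ratios of the $\mu(e_i)$.

The schedule in (a) treats boxes as indivisible. The main difficulty in (b) is that a rule may keep the long sides of a box and drop the short ones. The potential of Lemma A.1 shows that this cannot improve the exponent.

For a fixed tolerance and a growing budget, the reach is a power of the budget with an integer exponent.

**Corollary 3.4 (Reach).** Let $T_t=P$ and fix $\lambda\ge1$. Consider the largest $t$ for which some run overestimates the range of the readout $w^\top h_s$ by a factor at most $\lambda$ at every $s\le t$. As $B\to\infty$, it is
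$$\Theta\big(B^{\,1+\lfloor\log_{2m-1}\lambda\rfloor}\big),$$
with constants that depend on $m$ and $\lambda$.

### 3.2 Ranking by size needs a linear budget

**Theorem 3.5 (Ranked runs).**

(a) Let $T_t=e^{-1/\tau}P$, $\tau\ge C$ and $B\le c\tau$. Every ranked run satisfies $\mathrm{rad}(Z_t)\ge c\,e^{ct/(B+1)}$ for all $t\ge1$. The constants depend only on $m$.

(b) For $(M,\tau)$-stable transitions and $B\ge4mM\tau$, every $\ell_1$-ranked run has $I_t\le4mM$ for all $t$.

In (a), ranking levels the sizes of the generators, and the common level rises by a constant factor every $k+2$ steps. The binomial schedule instead empties its budget from time to time and then leaves the largest box alone.

### 3.3 One complex mode needs a doubly logarithmic budget

A rotation brings every box close to axis-parallel again, so (W2) fails. A schedule can wait for these returns.

**Theorem 3.6 (Rotations).** Let $m=2$ and $T_t=e^{-1/\tau}\mathrm{Rot}(\vartheta)$.

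(a) For every $\vartheta$ and every $B\ge2$, some periodic schedule has $\sup_t\ln I_t\le C\tau^{(4/5)^{k-1}}$, with $C$ absolute.

(b) For $\vartheta=\frac\pi2\cdot\frac{\sqrt5-1}2$, every run has $\ln I_{\lfloor\tau\rfloor}\ge\frac1{90}\tau^{2^{-B-1}}-1$.

Hence the least budget that keeps the inflation below a sufficiently large constant, for every angle, is $\Theta(\log\log\tau)$.

### 3.4 Certified radius against distance

Fix an integer $d\ge8$ and take $m=2$. Consider the cell
$$h_t=\tfrac12h_{t-1}+\tfrac12\tanh(Wh_{t-1}+x_t),\qquad W=2aP-I,\qquad a=1-\frac1{144d}.$$
It is a GRU with constant gates. The clean input is zero, and the Jacobian products along the clean trajectory are $a^nP$. Only the first token is perturbed, with $x_1\in[-\varepsilon,\varepsilon]^2$. The margin is $b-w^\top h$, where $b=1/(432\sqrt d)$.

The verifier treats each tanh as follows. If its argument has range $[-R,R]$, the verifier picks any slope $\kappa\in[\tanh'R,1]$. It then replaces $\tanh y$ by $\kappa y+[-\delta,\delta]$, with the least sound $\delta$. This includes the tangent, the chord and the DeepZ slope (Singh et al., 2018).

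As in the distance probe of Xie and Alanwar, the generators that carry $x_1$ are never reduced and do not count against the budget. The error generators form a run with budget $B$. Let $r(n)$ be the supremum of the $\varepsilon$ for which the margin after $n$ steps is certified positive.

**Theorem 3.7 (A gated cell).** For this cell, with absolute constants:

(a) every reduction rule has $r(d)/r(1)\le Ce^{-cJ(k+1,d)}$;

(b) the binomial schedule has $r(d)/r(1)\ge e^{-CJ(k+1,d)}$;

(c) every ranked rule has $r(d)/r(1)\le Ce^{-cd/(B+2)}$.

So no fixed budget keeps a fixed fraction of $r(1)$ across this family. For every $\eta>0$, a scheduled budget of $d^\eta$ keeps a fraction that depends only on $\eta$. A ranked rule needs a budget of $\Omega(d)$ to keep any fixed fraction.

For comparison, take the medians that Xie and Alanwar report for their trained GRU at $B=2048$ (seed 0). They give $\ln(r(1)/r(d))\approx1.7$, $6.0$ and $13.1$ at $d=128$, $512$ and $1024$. This nearly linear growth has the form of (c), although the theorem does not cover that model.

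## 4 Related work

**Upper bounds on wrapping.** Gambill and Skeel (1988) reduce the number of successive wrappings to a logarithm of the number of steps. The closest work is Kühn's (1998) cascade reduction, which obtains stretched-exponential overestimation with a fixed number of boxes. For fixed $B$, the finite-horizon part of Theorem 3.3(a) is his result in substance. Combastel (2015) proves boundedness of ranked reduction at sufficiently large order in a filtering setting, and Theorem 3.5(b) is an elementary statement of that kind. We know of no earlier lower bound that covers all choices of the dropped generators.

**Merge schedules.** The binomial schedule is the binomial transform of Bentley and Saxe (1980) for dynamic data structures. The same recursion appears in checkpointing (Griewank, 1992). Lemma A.5 adapts the counting argument for such transforms. Those arguments treat the stored objects as indivisible. Lemmas A.1–A.3 remove this restriction for boxes, which is what puts $\lfloor B/m\rfloor$ in the exponent in place of $B$.

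**Other reductions.** Kopetzki et al. (2017) compare order reductions, and Revol (2023) compares changes of basis for affine iterations. Recent methods absorb generators into others (Krsmanovic et al., 2026) or adapt the axes (WrapMin, 2026). Our lower bounds do not apply to these. Nor do they apply to ellipsoids (Neumaier, 1993), or to the reordering of Girard et al. (2006) for time-invariant systems.

## 5 Limitations and conclusion

**Limitations.** The lower bounds concern one domain. They do not decide Xie and Alanwar's broader question of whether some fixed-size domain certifies gated cells uniformly in time. Our constants depend on the dimension and are not optimised. The exponents in Theorem 3.6 do not match, although the resulting budgets agree in order. The cell of Theorem 3.7 is constructed, and its time constant and margin depend on $d$. We ran no experiments. *Open questions:* the exact exponent for rotations, and the best dependence on $m$.

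**Conclusion.** In the worst case, a budget of $B$ generators is worth $\lfloor B/m\rfloor$ whole boxes, and a binomial schedule uses them optimally up to constants in the logarithm. Ranking by size can need a budget proportional to the time constant merely to stay bounded. A measured budget–reach curve may therefore reflect the ranking rule as much as the domain.

## Map of the appendix

| main text | proof |
|---|---|
| Theorem 3.3(a) | A.1 |
| Theorem 3.3(b), Corollary 3.4 | A.2 |
| Example 3.2, Theorem 3.5 | A.3 |
| Theorem 3.6 | A.4 |
| Theorem 3.7 | A.5 |

## A Proofs

### A.1 The binomial schedule

The polynomial $j\mapsto\binom{q+j}q-1$ has nonnegative coefficients and no constant term. Multiplying $j$ by $2r$ therefore multiplies its value by at least $2r$. Since $2r(t-1)\ge rt$ for $t\ge2$,
$$J(q,rt)\le2r\,J(q,t)\qquad\text{for integers }r\ge1\text{ and reals }t\ge2.\tag{1}$$

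*Proof of Theorem 3.3(a).* A *box* is the group of $m$ remainder generators of one step. Define schedules $\mathcal S(q,j)$ recursively. They are empty if $q=0$ or $j=0$. Otherwise:

1. Run $\mathcal S(q,j-1)$.
2. For one step, drop the fresh generators and all boxes that this schedule has made.
3. Keep the resulting box while running $\mathcal S(q-1,j)$ on the later injections.

By induction, $\mathcal S(q,j)$ lasts $\binom{q+j}q-1$ steps and keeps at most $q-1$ boxes at any step. Also, every injection passes through at most $j$ boxes.

The rad of a box grows by a factor at most $M$ during its life. The rad of a new box is the sum of those of its parts. So each injection contributes at most $mM^j$. With $q=k+1$ and $j=J(k+1,t)+1$, the schedule lasts at least $t$ steps, and
$$\mathrm{rad}(Z_s)\le m\,s\,M^{J(k+1,t)+1}\qquad(s\le t).\tag{2}$$
This proves the first claim, because $J\ge1$. It uses only $\|\Phi\|_1\le M$ and $U_s\subset[-1,1]^m$.

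For the second claim, take the period $n=\lceil\tau\ln(2M)\rceil$ and put $j=J(k,n)$. During the first $n-1$ steps of a period, run $\mathcal S(k,j)$ and keep one more box, the *archive*. At step $n$, drop everything into a new archive.

The archive's rad obeys $A'\le A/2+mnM^j$, so $A\le2mnM^j$. Hence $\mathrm{rad}(Z_t)\le3mnM^{j+1}$ for all $t$, and $\mathrm{rad}(Z_t)\le mtM^j$ for $t<n$. Finally, $n\le C\tau$, so $j\le CJ(k,\tau)$ by (1). ∎

### A.2 Lower bounds for every run

Let $H_t$ be the total mass of the list after step $t$, and let $\mu_0=\min_i\mu(e_i)$. Then $H_t\le\max_i\mu(e_i)\cdot\mathrm{rad}(Z_t)$.

Every generator is a multiple of a column of some $\Phi(t,s)$. Fix a time $t_0$, and call $e^{(t-t_0)/\tau}\mu(g)$ the *weight* of $g$ at step $t\ge t_0$. By (W1), mapping never lowers a weight.

For a finite family of nonnegative numbers, let $S_l$ be its sum after the $l$ largest entries are deleted. Define
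$$\Psi=\min_{0\le l<m}K^lS_l,\qquad K=1+1/\beta.$$
The potential $\Psi$ is homogeneous and at most the total $S_0$. It does not decrease when entries are raised or added. For a family of generators, we apply it to their weights.

**Lemma A.1 (Potential).** Remove entries of total $X$ from a family. Add $m$ new entries of total at least $\gamma X$, each at least $\beta$ times any other. Then $\Psi$ rises by at least $(\gamma-1)X$.

*Proof.* Primes refer to the new family. Fix a decreasing order of it, and let $l$ be the smallest minimiser in $\Psi'$.

Suppose a new entry $y$ is among the first $l$. Since $l<m$, some other new entry is not, so $S'_l\ge\beta y$. The $l$-th entry is at most $y$. Hence $S'_{l-1}\le S'_l+y\le KS'_l$, which contradicts the choice of $l$.

So the first $l$ entries are old entries that were not removed. Deleting them from the old family leaves a total of at least $S_l$. Therefore $S'_l\ge S_l+(\gamma-1)X$, and $\Psi'=K^lS'_l\ge\Psi+(\gamma-1)X$. ∎

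Put $\omega=1+(\gamma-1)K^{1-m}>1$.

**Lemma A.2 (Turnover).** Let $\mathcal G$ be part of the list after step $s$. Suppose fewer than $m$ of its members are kept through all the steps $s+1,\dots,t$. Let $\mathcal G'$ consist of those members, together with all generators created after step $s$ and present after step $t$. Then $\Psi(\mathcal G')\ge\omega\,\Psi(\mathcal G)$.

*Proof.* Give each member of $\mathcal G$ a *credit* equal to its weight after step $s$. The rest of that list, and all later fresh generators, have credit zero. A kept generator retains its credit. When a mapped generator $x$ with credit $v>0$ is dropped, the $i$-th remainder generator receives $v\,\mu(x_ie_i)/\mu(x)$.

Credits never exceed weights, because $\mu(\varrho_ie_i)=\sum_{x\text{ dropped}}\mu(x_ie_i)$. By (W2) and (W3), each step changes the credits as in Lemma A.1.

All but at most $m-1$ members of $\mathcal G$ are dropped. So the total credit removed is at least $S_{m-1}(\mathcal G)\ge K^{1-m}\Psi(\mathcal G)$. The final credits therefore have potential at least $\omega\Psi(\mathcal G)$, and only members of $\mathcal G'$ hold them. ∎

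Call an interval of steps *$q$-light* if, at each of its steps, fewer than $qm$ of the generators created in the interval are kept. Every interval is $(k+1)$-light. In the next statements, the injections need only contain $[-1,1]^m$.

**Lemma A.3 (Light intervals).** Let $q\ge1$, and let a $q$-light interval start at or after $t_0$ and have length at least $\binom{q+j}q$. The generators created in it and present at its end have $\Psi\ge\mu_0\omega^j$.

*Proof.* We use induction on $q+j$. The last step leaves, along each axis, a generator of length at least $1$. So $\Psi\ge S_{m-1}\ge\mu_0$, which settles $j=0$.

For $j\ge1$, split the interval into a first part of length at least $\binom{q+j-1}q$ and a second part of length $\binom{q+j-1}{q-1}$. By induction, the first part leaves a family $\mathcal G$ with $\Psi(\mathcal G)\ge\mu_0\omega^{j-1}$.

If fewer than $m$ members of $\mathcal G$ are kept throughout the second part, Lemma A.2 applies. Otherwise $q\ge2$ and the second part is $(q-1)$-light. By induction, the generators that it creates already have $\Psi\ge\mu_0\omega^j$. ∎

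For large budgets, $\omega^j$ may be smaller than the true radius. The next two lemmas cover that range by showing that most injections are boxed often.

**Lemma A.4 (Tree).** Number the steps of an interval $1,\dots,N$. Suppose at most $B'$ generators created in it are kept at any of its steps. Assume (W1), and assume that every generator $x$ of age $n\ge1$ satisfies $\sum_i\mu(x_ie_i)\ge e^{\ell(n)}\mu(x)$.

Then there is a map $p$ with $s<p(s)\le N+1$ such that:

(i) every step $r$ is *straddled*, meaning $s<r<p(s)$, by at most $B'$ edges $(s,p(s))$;

(ii) $H_N\ge e^{-N/\tau}\big(\sum_i\mu(e_i)\big)\sum_{s=1}^Ne^{\mathrm{cost}(s)}$.

Here $\mathrm{cost}(s)$ is the sum of $\ell$ over the edge lengths on the path $s,p(s),\dots,N+1$, with the last edge omitted.

*Proof.* Fix the run's choices. The final weight is then linear in the half-widths of the injections, with nonnegative coefficients.

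For a generator created at step $s$ and present after it, consider the final weight produced by one unit of its weight. Let $A_s$ be the least such factor. Let $p(s)$ be the step at which a minimising generator is dropped, or $N+1$ if it never is. That generator is kept at every step strictly between $s$ and $p(s)$, which gives (i).

If $p(s)=N+1$, then $A_s\ge1$. Otherwise $A_s\ge e^{\ell(p(s)-s)}A_{p(s)}$. So $A_s\ge e^{\mathrm{cost}(s)}$. The injection of step $s$ goes entirely into generators created at that step, which gives (ii). ∎

**Lemma A.5 (Counting).** In such a tree, at most $\binom{B'+1+j}{j}-1$ steps have a path of at most $j$ edges to the root $N+1$.

*Proof.* Delete all other steps. Let $f(B',j)$ be the largest number of non-root nodes in any such ordered tree. Then $f(-1,j)=f(B',0)=0$.

Let $v$ be the earliest child of the root. The non-root nodes after $v$ are straddled by its edge, so there are at most $f(B'-1,j)$ of them.

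For the nodes before $v$, redirect to $v$ every edge that passes $v$. Their old paths reached a child of the root, hence a node at or after $v$, within $j-1$ edges. So there are at most $f(B',j-1)$ of them.

Thus $f(B',j)\le f(B'-1,j)+1+f(B',j-1)$, and Pascal's rule finishes the proof. ∎

**Proposition A.6.** For wrapping transitions, a $q$-light interval of length $N$, with $2\le N\le\tau$, ends with total mass $H\ge Ne^{cJ(q,N)-C}\mu_0$.

*Proof.* The case $N<4$ follows from $H\ge\mu_0$. Otherwise put $y=\ln(H/(N\mu_0))$, $J=J(q,N)$ and $j=J(mq,N/2)\ge1$. Take $t_0$ at the start of the interval. Lemma A.3 gives
$$y+\ln N\ge(J-1)\ln\omega-1.\tag{3}$$

Apply Lemmas A.4 and A.5 with $B'=mq-1$ and $\ell=\ln\gamma$. Fewer than $N/2$ steps have paths of at most $j-1$ edges, so
$$y\ge(j-1)\ln\gamma-C.\tag{4}$$

Suppose first that $q\ge12mj$. Then
$$\binom{q+2j}{2j}\ge\Big(\frac q{2j}\Big)^{2j}\ge\Big(\frac{e(mq+j)}j\Big)^j\ge\binom{mq+j}j\ge\frac N2 .$$
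So $J(q,N/2)\le2j$, and $J\le8j$ by (1). The claim follows from (4).

Now suppose that $q<12mj$. Then $N/2\le2^{mq+j}$ gives $\ln N\le Cj$. By (4), $\ln N\le C(y+C)$. Substituting this in (3) proves the claim. ∎

*Proof of Theorem 3.3(b).* The first claim is Proposition A.6 with $q=k+1$.

For the uniform claims we may assume that $\tau$ is large, since $I_1\ge1$ and $J(k,\tau)\le\tau$. Put $N=\lfloor\tau\min(1,\frac12\ln\omega)\rfloor$. Cut the steps after the first into intervals of length $N$.

Suppose that in every interval, fewer than $m$ of the generators present before it are kept throughout. This always holds if $k=0$. By Lemma A.2, each interval multiplies the potential of the masses by at least $\omega e^{-N/\tau}\ge\sqrt\omega$. The potential starts at $\mu_0$ or more, so $I_t$ is unbounded.

Otherwise some interval keeps $m$ older generators throughout. It is $k$-light, because $B-m<km$. Proposition A.6 and (1) give $\ln I_t\ge cJ(k,\tau)-C$ at its end. ∎

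*Proof of Corollary 3.4.* Take $\mu(x)=|w^\top x|$, so that $H_t$ is the half-width of the readout on $Z_t$. Mapping preserves mass. Dropping a mapped generator multiplies its mass by exactly $\gamma=\|w\|_1=2m-1$. Put $j=1+\lfloor\log_\gamma\lambda\rfloor$.

The schedule $\mathcal S(k+1,j)$ overestimates by at most $\gamma^{j-1}\le\lambda$, and it lasts $\Omega(B^j)$ steps.

Conversely, Lemmas A.4 and A.5 with $\tau=\infty$ show that every run overestimates at step $t$ by at least $\gamma^j\big(1-\binom{B+1+j}j/t\big)$. Since $\gamma^j>\lambda$, this forces $t=O(B^j)$. ∎

### A.3 Transitions near $P$, and ranked runs

In this subsection, $\mu(x)=|w^\top x|$ unless stated otherwise. Call $x$ *regular* if $\|x\|_\infty\le\frac54\mu(x)$. Axis-parallel vectors are regular.

**Lemma A.7.** Let $\zeta\le1/8$ and $\|T-P\|_\infty\le\zeta/(4m)$. If $x\ne0$ is regular and $y=Tx$, then
$$\frac{\mu(y)}{\mu(x)},\quad\frac{|y_i|}{\mu(x)},\quad\frac{|y_i|}{\mu(y)}\quad\text{all lie in }[1-\zeta,1+\zeta].$$
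In particular, $y$ is regular. Any sequence of such matrices satisfies (W2) and (W3) with $\gamma=2$ and $\beta=1/(2m)$. It satisfies (W1) if $1-\zeta\ge e^{-1/\tau}$.

*Proof.* We have $y=(w^\top x)(\mathbf 1+\xi)$ with $\|\xi\|_\infty\le5\zeta/(16m)$. Hence $|\xi_i|+|w^\top\xi|\le5\zeta/8$. The three ratios are $1+w^\top\xi$, $1+\xi_i$ and $(1+\xi_i)/(1+w^\top\xi)$, which gives the bounds. The remaining claims follow by iteration, using $\|w\|_1\ge3$ and $1\le|w_i|\le m$. ∎

*Proof for Example 3.2.* (i) A matrix $T$ near $P$ has a simple dominant eigenvalue near $1$, with a left eigenvector $w'$ near $w$. Take the mass $|w'^\top x|$. After rescaling, (W1) holds with equality.

By the preceding proof, all columns of positive powers of $T$ point close to the direction $\pm\mathbf 1$. This gives (W2) and (W3). It also gives $\|x\|_1\le C|w'^\top x|$ on those columns, hence stability.

(ii) Put $Q=I-\frac1m\mathbf 1\mathbf 1^\top$ and take the mass $\|Qx\|_2$. All columns are multiples of some $e_l-\mathbf 1/m$. So we may take $\gamma=2-2/m$, $\beta=1/(m-1)$ and $M=2$. ∎

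**Lemma A.8.** Let all transitions satisfy the hypothesis of Lemma A.7. Suppose the injections of $n\ge k+3$ consecutive steps contain $[-u,u]^m$. After these steps, a ranked run has total mass
$$H\ge c\,u\,(B+m)(1-2\zeta)^n(3/2)^{n/(k+2)}.$$

*Proof.* Scale the score so that $\sigma(\mathbf 1)=1$. Then $\min_i|x_i|\le\sigma(x)\le\|x\|_\infty$. At the $i$-th of these steps, call $\sigma(x)/(1-2\zeta)^i$ the *value* of $x$ just before reduction. Lemma A.7 gives three facts.

- The value of a kept generator does not decrease.
- Every step creates $m$ generators whose value at the next step is at least $u$.
- The next value of each remainder generator is at least $\frac34$ of the total value of the mapped generators dropped.

Suppose each of $k+2$ consecutive steps creates $m$ generators of next value at least $\nu$. Then one of these steps drops a mapped generator of value at least $\nu$. Otherwise the last step would keep $(k+1)m>B$ generators. When that drop happens, ranking ensures that $B$ generators of value at least $\nu$ are kept.

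Say that a step is in *state $\nu$* if it has $B+m$ mapped generators, all of value at least $\nu$. The previous paragraph, with $\nu=u$, shows that state $\frac34u$ is reached by step $k+3$.

In state $\nu$, at least $m\ge2$ mapped generators are dropped. So the state persists, and every remainder generator has next value at least $\frac32\nu$. By the same paragraph, state $\frac32\nu$ is reached within $k+2$ further steps.

Step $n$ is therefore in state $c\,u\,(3/2)^{n/(k+2)}$. A mapped generator has mass at least $\sigma/(1+\zeta)$, and reduction does not lower the total mass. ∎

*Proof of Theorem 3.5.* (a) Apply Lemma A.8 with $u=1$ and $\zeta=8m^2/\tau$. Under the hypotheses, $(1-2\zeta)(3/2)^{1/(k+2)}\ge e^{c/(B+1)}$. For $t<k+3$, the claim follows from $\mathrm{rad}(Z_t)\ge m$.

(b) A step drops at most $2m$ generators. Each has $\ell_1$ norm at most that of each of the $B$ kept ones. So the remainder of step $s$ has rad at most $(2m/B)\,\mathrm{rad}(Z_s)$.

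Before reduction, every generator is the image of a fresh generator or of an earlier remainder generator. Hence
$$\mathrm{rad}(Z_t)\le2mM\min(t,\tau)+\frac{2mM\tau}B\max_{s<t}\mathrm{rad}(Z_s).$$
The claim follows by induction on $t$. ∎

### A.4 One complex mode

Let $\|\cdot\|_{\mathbb Z}$ denote the distance to the nearest integer, and put $\alpha=\|2\vartheta/\pi\|_{\mathbb Z}$. Use Euclidean length as mass. Dropping a generator of age $n$ multiplies its mass by $\chi(n)=|\cos n\vartheta|+|\sin n\vartheta|$. Concavity of $\ln(\cos+\sin)$ on $[0,\pi/4]$ gives
$$\|n\alpha\|_{\mathbb Z}\ln2\le\ln\chi(n)\le\tfrac\pi2\|n\alpha\|_{\mathbb Z}.\tag{5}$$

*Proof of Theorem 3.6(a).* Let $1=D_0<D_1<\cdots$ be the denominators of the convergents of $\alpha$. They satisfy $\|D_i\alpha\|_{\mathbb Z}\le1/D_{i+1}$ and $D_{i+2}\ge2D_i$ (Khinchin, 1964). If $\alpha$ is rational, append $\infty$ after the last denominator.

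*Periods.* Put $\Lambda=(4\tau)^{(4/5)^{k-1}}$ and $i_0=0$. Given $i_l$, set
$$n_l=D_{i_l},\qquad V_l=D_{i_l}D_{i_l+1},\qquad\text{so that}\quad\|n_l\alpha\|_{\mathbb Z}\le n_l/V_l.$$
Stop at the first $L$ with $V_L\ge4\tau$. For $l<L$, let $i_{l+1}$ be the largest $i$ with $D_i\le\Lambda V_l/\sqrt{n_l}$. Then $i_{l+1}>i_l$, and
$$V_{l+1}\ge D_{i_l+1}\cdot\Lambda V_l/\sqrt{n_l}\ge\Lambda V_l^{5/4}.$$
Hence $V_l\ge\Lambda^{(5/4)^{l-1}}$ for $l\ge1$, so $L\le k$.

*Schedule.* Cut time into level-$L$ blocks of length $n_L$. Cut every level-$(l+1)$ block, from the left, into level-$l$ blocks of length $n_l$, of which the last may be shorter.

The *level of a step* is the largest level of a block that ends there. That block has full length, since otherwise its parent would end there too.

At a step of level $l$, drop the fresh generators and all boxes of level at most $l$. Give the new box level $l$. There is at most one box per level, and a box of level $0$ is never kept. So at most $2L\le B$ generators are kept.

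*Cost.* An injection passes through boxes made at steps of non-decreasing level. We bound the sum of $\|(s'-s)\alpha\|_{\mathbb Z}$ over its moves from one such step $s$ to the next one $s'$. For $l<L$, put $v_l=n_{l+1}/V_l\le\Lambda/\sqrt{n_l}$.

- Moves within a level $l<L$ have length $n_l$ and stay inside one level-$(l+1)$ block. They contribute at most $v_l$ in total.
- Moves within level $L$ contribute at most $n/V_L$ by the time the injection has age $n$.
- For a move from level $l$ to level $l'>l$, the step $s$ lies in the block $(s'-n_{l'},s']$. Thus $s-(s'-n_{l'})=\sum_{i=l}^{l'-1}z_in_i$, with integers $z_i\ge0$ and $z_in_i\le n_{i+1}$. The move contributes at most $1/n_{l'}+\sum_{i=l}^{l'-1}v_i$.

The $n_l$ are distinct denominators, so $\sum_ln_l^{-1/2}\le C$. The total is therefore at most $C\Lambda+n/(4\tau)$. By (5), an injection of age $n$ accounts for mass at most $2e^{C\Lambda}e^{-n/(2\tau)}$. Summing over $n$ gives $I_t\le Ce^{C\Lambda}$. ∎

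*Proof of Theorem 3.6(b).* Let $\varphi=(\sqrt5-1)/2$, and let $z$ be the integer nearest to $n\varphi$. The product
$$(z-n\varphi)(z-n\varphi+n\sqrt5)=z^2+zn-n^2$$
is a nonzero integer. So $\|n\alpha\|_{\mathbb Z}\ge1/(3n)$. By (5), Lemma A.4 applies with $\ell(n)=1/(5n)$, $N=\lfloor\tau\rfloor$ and $B'=B$.

Put $\Lambda=(N+1)^{2^{-B-1}}/18$. If $\Lambda<1$, the claim follows from $I_N\ge2/e$. Otherwise let $A$ be the set of steps of cost at most $\Lambda/5$. The parent of a member of $A$ is in $A$ or is the root.

We exhaust $A$ in rounds, starting from $A_0=\emptyset$. The set $A_i$ cuts $\{1,\dots,N\}$ into at most $|A_i|+1$ gaps. In every gap that meets $A$, start at its first element of $A$ and follow $p$ until the path leaves the gap. Add the steps visited inside the gaps to $A_i$ to obtain $A_{i+1}$.

Every remaining element of $A$ is straddled by an edge that starts at a step added in this round. Hence $A_{B+1}=A$.

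Inside a gap of size $n$, the edge lengths of the path sum to at most $n$, and their reciprocals sum to at most $\Lambda$. By Cauchy–Schwarz, the path visits at most $1+\sqrt{\Lambda n}$ steps of the gap. Put $f_i=(|A_i|+1)/(N+1)\le1$. Summing over the gaps, again by Cauchy–Schwarz, gives
$$f_{i+1}\le2f_i+\sqrt{\Lambda f_i}\le3\sqrt{\Lambda f_i}.$$
Therefore $f_i\le9\Lambda(N+1)^{-2^{-i}}$, and $|A|\le N/2$. Lemma A.4(ii) now gives $I_N\ge e^{\Lambda/5-1}$. ∎

### A.5 The gated cell

**The relaxation.** Every admissible slope has $0\le1-\kappa\le R^2$. Its error satisfies
$$R^3/81\le\delta\le R^3\qquad(R\le1).\tag{6}$$
The upper bound follows from $|\tanh'y-\kappa|\le R^2$ on $[-R,R]$. For the lower bound, put $f(y)=\tanh y-\kappa y$ and $v=\tanh(R/2)\ge R/3$. Then $3\delta\ge2f(R/2)-f(R)=2v^3/(1+v^2)\ge v^3$.

For $t\ge2$, the verifier applies the matrix $T_t=aP-\frac12(I-\mathrm{diag}\,\kappa)W$. It then injects a box with half-widths $\delta_i/2$.

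Let $H_t$ be the total mass, with $\mu(x)=|w^\top x|$ and with the input generators included. The margin is certified after $n$ steps exactly when $H_n<b$. Since $\frac32\tanh\varepsilon\le H_1\le\frac32(\varepsilon+\varepsilon^3)$, we have $b/3\le r(1)\le b$.

**The nearly linear range.** Suppose all generators are regular and $H_{t-1}\le4b$. Since $\|W\|_\infty\le7$, we get $R\le9H_{t-1}\le1/(12\sqrt d)$. Hence
$$\|T_t-P\|_\infty\le3(1-a)+\tfrac72R^2\le\frac{6.5}{144d}.$$
So Lemma A.7 applies with $\zeta=0.4/d$. The generators stay regular, and the transitions are wrapping with time constant $d$. Over at most $d$ such steps, mapping changes a mass by a factor in $[0.6,1.5]$.

The same statements hold for a true trajectory through regular states of mass at most $4b$. For those, use the slopes $\tanh(y)/y$.

*Proof of Theorem 3.7(a) and (c).* Suppose $\varepsilon$ is certified after $d$ steps. We first show that $H_t\le4b$ for all $t\le d$.

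If not, let $t$ be the first step with $H_t>4b$. The generators of $Z_t$ are regular. So $Z_t$ contains the regular point $(2b/H_t)\sum_g\mathrm{sgn}(w^\top g)\,g$, which has mass $2b$. Its true trajectory has mass in $[1.2b,3b]$ up to step $d$. Every verifier step encloses the true image of the previous zonotope, so $H_d\ge1.2b$. This is a contradiction.

In particular, $H_1\le4b$ gives $\varepsilon\le1/2$. The first input generator therefore starts with mass at least $\frac34\varepsilon$, and it keeps mass at least $\varepsilon/3$. Once it has been mapped, it satisfies
$$|(Wg)_i|\ge\big(2a-\tfrac54\big)\mu(g)\ge\varepsilon/5 .$$
By (6), the injections of steps $3,\dots,d$ contain a square of half-width $c\varepsilon^3$.

Apply Proposition A.6 to the error generators on these steps. With (1), it gives
$$b>H_d\ge c\,\varepsilon^3d\,e^{cJ(k+1,d)}.$$
Since $1/d=(432b)^2$, we obtain $\varepsilon^3\le Cb^3e^{-cJ(k+1,d)}$. This proves (a).

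For a ranked rule with $d\ge k+5$, Lemma A.8 gives $b>c\,\varepsilon^3(B+2)e^{cd/(B+2)}$. Thus
$$\varepsilon^3\le Cb^3\,\frac d{B+2}\,e^{-cd/(B+2)},$$
which gives (c) after lowering $c$. If $d<k+5$, then $d/(B+2)$ is bounded and (c) follows from (a). ∎

*Proof of Theorem 3.7(b).* Put $J=J(k+1,d)$, and run $\mathcal S(k+1,J+1)$ on the error generators. Let $\varepsilon\le c\,b\,7^{-J/2}$ with $c$ small. We show by induction that $H_t\le4\varepsilon<b$ for $t\le d$.

Assume this before step $t$. Then $T_2,\dots,T_t$ lie in the nearly linear range, and their products satisfy $\|\Phi\|_1\le7$. The input generators have total mass at most $3\varepsilon$. All injections so far have half-widths at most $(36\varepsilon)^3$.

By (2), the error generators have total mass at most $Cd\,7^J\varepsilon^3$. This is at most $\varepsilon$, because $d\,b^2$ is constant and $c$ is small. So $H_t\le4\varepsilon$.

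Hence $r(d)\ge c\,b\,7^{-J/2}\ge e^{-CJ}r(1)$. ∎
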